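# Adaptive Gradient Methods Take the Square Root of the Condition Number (if the loss sets the step-size)

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive gradient methods with a stochastic line-search or Polyak step-size outperform SGD on over-parameterized models, yet their known guarantees are worse than those of SGD. We prove that the combination accelerates, and we determine by how much. For a convex interpolating problem, let $\kappa$ be a Euclidean (trace) condition number, and let $\chi$ be the condition number under a fixed preconditioner unknown to the method. With Polyak step-sizes, AdaGrad and AMSGrad reach accuracy $\varepsilon$ in $\tilde O(\sqrt{\kappa\chi}\,(d+\log(1/\varepsilon)))$ iterations. They need no momentum, projection or bounded iterates. For diagonal AdaGrad we prove a matching lower bound. On smooth losses the accumulated squared gradients are divided by the loss, and without this change the method can diverge. For over-parameterized linear models, unmodified full-matrix AdaGrad with an Armijo line-search attains the rate of the accelerated Kaczmarz method whenever its gradients stay bounded.

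## 1 Introduction

AdaGrad (Duchi et al., 2011), Adam (Kingma and Ba, 2015) and AMSGrad (Reddi et al., 2018) precondition each step by the square root of a matrix of past gradients. For models that interpolate their data, Vaswani et al. (2020) proposed to let the sampled loss set the length of this step, through an Armijo line-search or a Polyak rule. In their experiments, the preconditioner and the step-size rule together beat either one alone.

Their theory does not explain this observation. It gives $O(1/T)$ rates that assume bounded iterates, carry a factor of the dimension, and deteriorate as the preconditioner becomes less isotropic. They leave open the discrepancy between these rates and the observed advantage over SGD.

We show that the advantage is real on ill-conditioned problems. On a logarithmic scale, these methods go halfway from SGD to optimally preconditioned SGD.

### 1.1 Background and Contributions

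**Adaptive methods under interpolation.** SGD with a line-search or Polyak step-size converges linearly, in a number of iterations proportional to the condition number (Vaswani et al., 2019; Loizou et al., 2021). Linear rates are known for scalar AdaGrad-type step-sizes (Xie et al., 2020; Jiang and Stich, 2023), with no improvement over SGD. Anisotropic analyses of AdaGrad (Liu et al., 2024) improve the norms in the SGD bound, but not its exponent. Abdukhakimov et al. (2023) derive preconditioned Polyak steps and evaluate them empirically.

*Contribution.* In Section 3.1, we prove a last-iterate rate of $\exp(-\Omega(T/\sqrt{\kappa\chi}))$ for AdaGrad, AMSGrad and RMSProp with Polyak step-sizes. It covers single-sample gradients and both smooth and non-smooth losses.

**The effect of a learned preconditioner.** The closest earlier result is by Das et al. (2024). They study a modified momentum-free Adam on deterministic quadratics, with tuned parameters and random initialization. For non-diagonal Hessians they obtain a bound with a square root of a condition number.

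Other methods are designed to compete with the best preconditioner itself. Multidimensional backtracking (Kunstner et al., 2023) needs exact gradients. Stochastic online scaling (Zhang et al., 2026) needs gradients with small relative error, or variance reduction. Neither describes AdaGrad or AMSGrad.

*Contribution.* On quadratics, our coefficient of $\log(1/\varepsilon)$ improves the square-root bound of Das et al. by a factor of order $d$ or more. In Section 3.2, we show that our iteration complexity is tight for diagonal AdaGrad, up to a logarithm, jointly in $\kappa$, $\chi$, $d$ and $\varepsilon$.

**Over-parameterized linear models.** On least squares, SGD with an exact line-search is the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Its rate is $1-\lambda/n$, where $\lambda$ is the smallest eigenvalue of the normalized Gram matrix. Momentum tuned to $\lambda$ improves this to $1-\Theta(\sqrt\lambda/n)$ (Liu and Wright, 2016).

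*Contribution.* In Section 4, we obtain the accelerated rate for full-matrix AdaGrad with a line-search, without momentum and for a broad class of losses. In Section 5, we show that this fails once there are more examples than parameters.

**Origins of the techniques.** We use the trace inequality of Duchi et al. (2011) and variable-metric Fejér monotonicity (Combettes and Vũ, 2013). Traoré and Pauwels (2021) applied the latter to AdaGrad, and Liu et al. (2023) also analyze AdaGrad without bounded iterates. Polyak-type steps in a changing metric go back to Shor (1985). The matrix $gg^\top/f$ appears as a Gauss–Newton curvature estimate in Orvieto and Xiao (2024). A geometric mean of two condition numbers also governs tuned accelerated SGD on least squares (Jain et al., 2018).

## 2 Problem formulation

We minimize $f=\frac1n\sum_{i=1}^n f_i$ over $\mathbb R^d$. Each $f_i$ is convex and is shifted so that $\min f_i=0$. An index may stand for a mini-batch. Interpolation means that $S=\{w:f(w)=0\}$ is non-empty.

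Let $g_i(w)$ be a subgradient of $f_i$, taken to be zero where $f_i(w)=0$. We write $\|u\|_A^2=u^\top Au$, and $\operatorname{dist}_A$ for the distance in this norm. With $i_k$ independent and uniform, and $g_k=g_{i_k}(w_k)$, the update is
$$w_{k+1}=w_k-\eta_kA_k^{-1}g_k .$$

We use the two step-size rules of Vaswani et al. (2020), with no cap on $\eta_k$. No step is taken if $g_k=0$.

- **Armijo SPS** (Polyak step-size): $\eta_k=f_{i_k}(w_k)/(c\|g_k\|^2_{A_k^{-1}})$.
- **Armijo SLS** (line-search): $\eta_k$ is the largest $\eta$ with $f_{i_k}(w_k-\eta A_k^{-1}g_k)\le f_{i_k}(w_k)-c\eta\|g_k\|^2_{A_k^{-1}}$.

The preconditioner accumulates vectors $h_i(w)$, each paired with a residual $r_i(w)$.

- The **plain** accumulator uses $h_i=g_i$ and $r_i=f_i$. This is the usual method.
- The **normalized** accumulator uses $h_i=g_i/\sqrt{f_i}$ and $r_i=\sqrt{f_i}$, with $0/0=0$.

In both cases, convexity gives
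$$\langle h_i(w),w-z\rangle\ge r_i(w)\qquad\text{for all }z\in S. \tag{1}$$

Write $h_k=h_{i_k}(w_k)$, $r_k=r_{i_k}(w_k)$ and $\bar r(w)=\mathbb E_i\, r_i(w)$. Let $M_0=0$ and
$$M_k=\beta M_{k-1}+\Pi(h_kh_k^\top).$$
Here $\Pi$ keeps the diagonal for diagonal methods and is the identity for full-matrix methods. With damping $\delta>0$, the preconditioners are as follows.

| Method | $\beta$ | $A_k$ |
|---|---|---|
| AdaGrad | $1$ | $(\delta I+M_k)^{1/2}$ |
| RMSProp (Adam without momentum) | in $(0,1)$ | $(\delta I+M_k)^{1/2}$ |
| AMSGrad (diagonal, without momentum) | in $(0,1)$ | $(\delta I+\max_{j\le k}M_j)^{1/2}$ |

Rescaling $A_k$ does not change the update, so the customary factor $1-\beta$ would only rescale $\delta$. We omit bias correction.

**Assumption 1.** There are constants $\chi,\mu>0$, a map $z:\mathbb R^d\to S$ and a matrix $P\succ0$, diagonal if the method is diagonal, such that for all $i$ and $w$,
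$$\text{(i) }\ \|h_i(w)\|_{P^{-1}}\le1,\qquad \text{(ii) }\ \|w-z(w)\|_P^2\le\chi\,\bar r(w)^2,\qquad \text{(iii) }\ \mu\|w-z(w)\|^2\le\bar r(w)^2 .$$
We set $\kappa=\operatorname{Tr}(P)/\mu$.

For the plain accumulator, these conditions express Lipschitz continuity and sharpness. For the normalized one, they follow from smoothness and quadratic growth. The methods never use $P$, so our bounds hold for the best choice of it.

There are two natural baselines. Let $\kappa_0=\sup_{i,w}\|h_i(w)\|^2/\mu$, which is at most $\kappa$. SGD with Polyak steps contracts the expected squared distance to $S$ by $1-1/\kappa_0$. Given the preconditioner $A_k=P$, it contracts the expected squared $P$-distance by $1-1/\chi$. Both facts follow from (4) in Appendix B.

## 3 Convergence with a Polyak step-size

### 3.1 Upper bound

**Theorem 1.** *Under Assumption 1, use Armijo SPS with $c=1$. Let $W=\min\{T,1/(1-\beta)\}$ and suppose that $\delta\le W\chi\mu$. With probability at least $1-\exp(-T/(8\sqrt\chi))$, AdaGrad and AMSGrad satisfy*
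$$\operatorname{dist}^2(w_{T+1},S)\le\Big(1+\frac{W\operatorname{Tr}P}{\delta}\Big)^{d/2}\exp\Big(-\frac{T}{24\sqrt{\kappa\chi}}\Big)\operatorname{dist}^2(w_1,S).$$
*RMSProp satisfies the same bound with $48$ in place of $24$, provided that $d\log(1/\beta)\le1/(24\sqrt{\kappa\chi})$.*

For AdaGrad we have $W=T$, so the condition on $\delta$ holds for all large $T$. For AMSGrad, any $\beta$ and any $\delta\le\mu$ will do. Reducing the distance by a factor $\varepsilon$ takes
$$O\Big(\sqrt{\kappa\chi}\,\Big[\log\frac1\varepsilon+d\log\Big(1+\frac{W\operatorname{Tr}P}\delta\Big)\Big]\Big)\ \text{ iterations.} \tag{2}$$

One can always replace $\sqrt{\kappa\chi}$ by $2\sqrt{d\kappa_0\chi}$ (Appendix B). The rate therefore improves on that of SGD when $\kappa_0\gg d\chi$. The whole of (2) does so when $\kappa_0\gg d^3\chi$, up to logarithms.

The geometric mean comes from the inequality $u^\top A_ku\le\|u\|\,\|A_ku\|$. The first factor depends on the Euclidean geometry. The second involves only inner products with past gradients, so it is controlled by $P$. The Polyak step turns this estimate into progress without knowing either scale.

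**Corollary 1 (smooth losses).** *Let $H\succ0$ be diagonal if the method is, and suppose that*
$$f_i(v)\le f_i(w)+\langle\nabla f_i(w),v-w\rangle+\tfrac12\|v-w\|_H^2,$$
$$f(w)\ge\tfrac12\max\big\{\mu_0\|w-z(w)\|^2,\ \|w-z(w)\|_H^2/\chi_0\big\}.$$
*Let $\nu$ satisfy $(\mathbb E_i\sqrt{f_i})^2\ge f/\nu$; the choice $\nu=n$ always works. Then Theorem 1 holds for the normalized accumulator with $\sqrt{\kappa\chi}=4\nu\sqrt{\chi_0\operatorname{Tr}(H)/\mu_0}$.*

For example, take a deterministic quadratic. Let $\bar\kappa$ be the condition number of its Hessian after Jacobi scaling, and $\kappa_{\rm diag}$ that of the Hessian's diagonal. Choosing $H$ proportional to this diagonal gives $\sqrt{\kappa\chi}\le4\bar\kappa\sqrt{d\kappa_{\rm diag}}$. The square-root bound of Das et al. (2024) is of order $d\bar\kappa\sqrt{d\bar\kappa\kappa_{\rm diag}}$.

If the iterates are bounded, condition (iii) can be dropped.

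**Corollary 2.** *Assume (i), (ii), and $\|w_k-z(w_k)\|\le D$ for all $k$. Let $\delta\le\varepsilon^2/D^2$. With the probability in Theorem 1, AdaGrad has $\min_{k\le T+1}\bar r(w_k)\le\varepsilon$ as soon as*
$$T\ge\frac{24D\sqrt{\chi\operatorname{Tr}P}}{\varepsilon}\Big[\log\frac{D^2\operatorname{Tr}P}{\varepsilon^2}+\frac d2\log\Big(1+\frac{T\operatorname{Tr}P}\delta\Big)\Big].$$

In function value, this is a rate of $\tilde O(1/T)$ for Lipschitz losses and $\tilde O(1/T^2)$ for smooth losses.

### 3.2 Lower bound

Both the geometric mean and the factor exponential in $d$ are properties of the algorithm itself.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge8$, $\chi\ge d$ and $\kappa\ge2\chi+d^2$. There are a point $w_1$ and a convex piecewise-linear $f$ on $\mathbb R^d$, with $n=1$, that satisfies Assumption 1 with constants at most $27\kappa$ and $17\chi$. For every $\delta\le c_0\kappa^{-5}$, plain diagonal AdaGrad with Armijo SPS and $c=1$ satisfies*
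$$\operatorname{dist}(w_{T+1},S)\ge\frac{1.3^d}{8}\Big(1-\frac{12}{\sqrt{\kappa\chi}}\Big)^T\operatorname{dist}(w_1,S)\qquad\text{for all }T\ge d-3 .$$
*All earlier iterates are at distance at least $0.4\operatorname{dist}(w_1,S)$ from $S$.*

For $\varepsilon\le1/3$, the method thus needs $\Omega(\sqrt{\kappa\chi}\,(d+\log(1/\varepsilon)))$ iterations. This matches (2) up to the logarithm that multiplies $d$. Appendix C also gives a three-dimensional problem on which SGD with Polyak steps contracts no faster than $1-8/\kappa$. The gain over SGD is therefore a separation between the algorithms.

## 4 Convergence with a line-search under over-parameterization

We now consider the unmodified method: full-matrix AdaGrad with the plain accumulator, one example per step, and a line-search. On smooth losses its preconditioner freezes as the gradients vanish, with weights set by the early iterations. Over-parameterization makes these weights harmless.

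Let $f_i(w)=\ell_i(\langle x_i,w\rangle)$, where the unit vectors $x_i$ are the rows of $X$. We call the model *over-parameterized* if they are linearly independent, so that
$$\lambda=\lambda_{\min}(XX^\top)>0 .$$
This includes kernel models with a strictly positive definite kernel and distinct inputs.

Let $Z_i$ be the interval on which $\ell_i$ vanishes. Let $\Delta_i(w)$ be $\langle x_i,w\rangle$ minus its projection onto $Z_i$. We assume that $\ell_i$ is differentiable outside $Z_i$. We also assume that, on each side of $Z_i$, the ratio $|\ell_i'(p)|/\operatorname{dist}(p,Z_i)$ does not increase with the distance. The squared, squared hinge, Huber, hinge and absolute losses all qualify.

The preconditioner satisfies
$$A_k^2=\delta I+\sum_iv_{k,i}\,x_ix_i^\top,$$
where $v_{k,i}$ is the sum of the squared slopes observed on example $i$ up to step $k$. Call iteration $k$ *damped* if both of the following hold:

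- some example has $v_{k-1,i}<\delta/\lambda$;
- every example maximizing $|\Delta_i(w_k)|$ has $|\ell_i'(\langle x_i,w_k\rangle)|<n\sqrt{\delta/\lambda}$.

Let $N_T$ count the damped iterations up to $T$, and let $\Gamma_T=\max_{k\le T}\|g_k\|$.

**Theorem 3.** *Run plain full-matrix AdaGrad on an over-parameterized linear model. Use Armijo SLS with $c=3/4$, or Armijo SPS with $c\in[3/4,1]$. For the squared and squared hinge losses, $c=1/2$ is also allowed. With probability at least $1-e^{-T/(16n)}$,*
$$\operatorname{dist}^2(w_{T+1},S)\le\Big(1+\frac{T\Gamma_T^2}\delta\Big)^{n/2}\exp\Big(-\sqrt\lambda\,\Big[\frac T{6n}-N_T\Big]\Big)\operatorname{dist}^2(w_1,S).$$

The bound does not depend on $d$. The quantity $\Gamma_T$ enters the iteration count only through a logarithm. It is bounded for Lipschitz losses, and for smooth losses under the bounded-iterates assumption of Vaswani et al. (2020).

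Damped iterations stop once every example has contributed $\delta/\lambda$. For the hinge and absolute losses with $\delta\le\lambda/n^2$, none occur outside $S$. For the squared loss, none occur until all residuals are below $n\sqrt{\delta/\lambda}$.

For comparison, take the squared loss on any such dataset. SGD with an exact line-search multiplies the mean error by $I-X^\top X/n$ at each step. If it starts along the eigenvector for $\lambda$, then
$$\mathbb E\operatorname{dist}^2(w_{T+1},S)\ge(1-\lambda/n)^{2T}\operatorname{dist}^2(w_1,S).$$
AdaGrad replaces $\lambda$ by $\sqrt\lambda$.

The proof rests on a cancellation. The line-search makes the progress on example $i$ at least a constant times $\sqrt{v_{k,i}}\,\Delta_i^2$. Up to damping, linear independence bounds the squared $A_k$-distance to $S$ by $\lambda^{-1/2}\sum_i\sqrt{v_{k,i}}\,\Delta_i^2$. The unknown weights are the same in both expressions.

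## 5 Sensitivity to the assumptions

Three modifications of the results above might seem harmless. Each of them fails.

**Theorem 4.** *Fix any $\delta>0$.*

*(a) **Without normalization, the method can diverge.** There is a consistent least-squares problem, with Hessian condition number at most $2$, on which plain diagonal AdaGrad has $\mathbb Ef(w_k)\ge C\cdot1.001^k$ for some $C>0$. The expected loss of the averaged iterate also diverges. This holds for Armijo SLS with $c\in[1/2,3/4]$ and for Armijo SPS with $c\in[1/2,1]$.*

*(b) **A line-search cannot replace the Polyak step in Theorem 1.** Let $f(w)=\frac12w^\top\operatorname{diag}(1,\gamma)w$ with $0<\gamma<1$, and start at $(\gamma,1)$. With Armijo SLS and $c=1/2$, every diagonal method of Section 2 multiplies $\|w_k\|$ by exactly $\frac{1-\gamma}{1+\gamma}$ per step. Corollary 1 gives $\sqrt{\kappa\chi}\le6/\sqrt\gamma$ on this problem.*

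*(c) **Theorem 3 needs over-parameterization.** For $0<\alpha\le1/10$, there is a linear model with $d=n=2$ and $\lambda=2\sin^2\alpha$ to which two examples can be added, without changing $S$, so that the following holds. Start plain full-matrix AdaGrad, with Armijo SLS and $c=1/2$, at a suitable point at distance $O(\alpha^{-2})$ from $S$. With probability at least $1/64$, it stays at distance at least $1/2$ for $\lfloor1/(8\alpha^2)\rfloor$ iterations.*

Part (a) also shows that the step-size cap and the bounded-iterates assumption of Vaswani et al. (2020) cannot both be removed.

## 6 Discussion

Under interpolation, the square-root preconditioners of AdaGrad and AMSGrad give a square-root speed-up once the loss sets the step-size. With Polyak steps, we obtained the worst-case complexity of diagonal AdaGrad up to a logarithm. With a line-search, over-parameterization is what makes the unmodified full-matrix method accelerate.

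The results have limits. They require exact interpolation with attained minima, which excludes the logistic loss, and they do not include momentum. The lower bound is proved only for diagonal AdaGrad. We do not know whether the prefactor in Theorem 3 is necessary, or whether momentum can be combined with these preconditioners to take a second square root.

## References

- Abdukhakimov, Xiang, Kamzolov, Takáč (2023). Stochastic gradient descent with preconditioned Polyak step-size. arXiv:2310.02093.
- Bhatia (1997). *Matrix Analysis*. Springer.
- Combettes, Vũ (2013). Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*.
- Das, Agarwal, Sanghavi, Dhillon (2024). Towards quantifying the preconditioning effect of Adam. arXiv:2402.07114.
- Duchi, Hazan, Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Accelerating stochastic gradient descent for least squares regression. *COLT*.
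- Jiang, Stich (2023). Adaptive SGD with Polyak stepsize and line-search. arXiv:2308.06058.
- Kingma, Ba (2015). Adam: a method for stochastic optimization. *ICLR*.
- Kunstner, Portella, Schmidt, Harvey (2023). Searching for optimal per-coordinate step-sizes with multidimensional backtracking. *NeurIPS*.
- Liu, Nguyen, Ene, Nguyen (2023). On the convergence of AdaGrad(Norm) on $\mathbb R^d$. arXiv:2209.14827.
- Liu, Pan, Zhang (2024). AdaGrad under anisotropic smoothness. arXiv preprint.
- Liu, Wright (2016). An accelerated randomized Kaczmarz algorithm. *Mathematics of Computation*.
- Loizou, Vaswani, Laradji, Lacoste-Julien (2021). Stochastic Polyak step-size for SGD. arXiv:2002.10542.
- Orvieto, Xiao (2024). An adaptive stochastic gradient method with non-negative Gauss–Newton stepsizes. arXiv preprint.
- Reddi, Kale, Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
- Shor (1985). *Minimization Methods for Non-Differentiable Functions*. Springer.
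- Strohmer, Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*
- Traoré, Pauwels (2021). Sequential convergence of AdaGrad algorithm for smooth convex optimization. *Operations Research Letters*.
- Vaswani, Mishkin, Laradji, Schmidt, Gidel, Lacoste-Julien (2019). Painless stochastic gradient. arXiv:1905.09997.
- Vaswani, Laradji, Kunstner, Meng, Schmidt, Lacoste-Julien (2020). Adaptive gradient methods converge faster with over-parameterization (but you should do a line-search). arXiv:2006.06835.
- Xie, Wu, Ward (2020). Linear convergence of adaptive stochastic gradient descent. arXiv:1908.10525.
- Zhang, Gao, Ye, Udell (2026). Stochastic gradient methods with online scaling. arXiv:2609.11751.

---

# Supplementary material

**Organization of the Appendix**

| Appendix | Content |
|---|---|
| A | A general proposition and standard facts |
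| B | Theorem 1 and its corollaries |
| C | Theorem 2 |
| D | Theorem 3 |
| E | Theorem 4 |

## A A general proposition

We use two matrix facts. First, $0\prec N\preceq N'$ implies $N^{1/2}\preceq N'^{1/2}$ and $N'^{-1/2}\preceq N^{-1/2}$ (Bhatia, 1997, Chapter V). Second, for $N\succ0$ and $0\preceq Y\preceq N$ (Duchi et al., 2011, Lemma 8),
$$\operatorname{Tr}(N^{-1/2}Y)\le2\operatorname{Tr}N^{1/2}-2\operatorname{Tr}(N-Y)^{1/2}. \tag{3}$$

Both upper bounds specialize the following statement.

**Proposition 1.** *Let $\sqrt\delta I=B_0\preceq B_1\preceq\dots\preceq B_T$. Suppose that $\operatorname{dist}^2_{B_k}(w_{k+1},S)\le(1-t_k)\operatorname{dist}^2_{B_k}(w_k,S)$ for each $k$. Then*
$$\operatorname{dist}^2(w_{T+1},S)\le\frac{\det B_T}{\det B_0}\exp\Big(-\sum_{k=1}^Tt_k\Big)\operatorname{dist}^2(w_1,S).$$

*Proof.* All eigenvalues of $B_{k-1}^{-1/2}B_kB_{k-1}^{-1/2}$ are at least one, so the largest is at most their product. Hence $B_k\preceq\frac{\det B_k}{\det B_{k-1}}B_{k-1}$, and
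$$\operatorname{dist}^2_{B_k}(w_{k+1},S)\le e^{-t_k}\frac{\det B_k}{\det B_{k-1}}\operatorname{dist}^2_{B_{k-1}}(w_k,S).$$
Chain these inequalities and use $B_T\succeq B_0=\sqrt\delta I$. ∎

**Lemma 1.** *Let $y_k\in[0,B]$ be an adapted sequence with conditional means at least $m$. Then $\sum_{k\le T}y_k\ge mT/2$ with probability at least $1-e^{-mT/(8B)}$.*

*Proof.* By convexity, $e^{-y/B}\le1-(1-e^{-1})y/B$ on $[0,B]$. Thus $\mathbb E\exp(-\sum_ky_k/B)\le\exp(-(1-e^{-1})mT/B)$. Apply Markov's inequality and $\frac12-e^{-1}\ge\frac18$. ∎

## B Proofs for the Polyak step-size

For either accumulator, the step with $c=1$ is
$$w_{k+1}=w_k-\frac{r_k}{\alpha_k}A_k^{-1}h_k,\qquad\alpha_k=\|h_k\|^2_{A_k^{-1}} .$$
Expanding the square and using (1) gives, for all $z\in S$,
$$\|w_{k+1}-z\|_{A_k}^2\le\|w_k-z\|_{A_k}^2-r_k^2/\alpha_k . \tag{4}$$
If $r_k=0$, then $h_k=0$ and we read the last term as zero.

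**Lemma 2.** *Under (i), all three methods satisfy $A_k^2\preceq\delta I+WP$ for $k\le T$, and*
$$\sum_{k=1}^T\alpha_k\le4T\sqrt{\operatorname{Tr}(P)/W}.$$

*Proof.* Since $P$ is diagonal for diagonal methods, $\operatorname{Tr}(P^{-1}\Pi(h_kh_k^\top))=\|h_k\|^2_{P^{-1}}\le1$. Therefore $\operatorname{Tr}(P^{-1}M_k)\le W$, which implies $M_k\preceq WP$. For diagonal matrices this bound survives the entrywise maximum. This proves the first claim.

By Cauchy–Schwarz,
$$\operatorname{Tr}M_k^{1/2}=\operatorname{Tr}\big(P^{1/2}\cdot P^{-1/2}M_k^{1/2}\big)\le\sqrt{\operatorname{Tr}P\,\operatorname{Tr}(P^{-1}M_k)}\le\sqrt{W\operatorname{Tr}P}.$$

For $0<\epsilon\le\delta$ we have $A_k^{-1}\preceq(\epsilon I+M_k)^{-1/2}$. Apply (3) with $N=\epsilon I+M_k$ and $Y=\Pi(h_kh_k^\top)$, and let $\epsilon\to0$:
$$\alpha_k\le2\operatorname{Tr}M_k^{1/2}-2\sqrt\beta\operatorname{Tr}M_{k-1}^{1/2}.$$
Summing and using $1-\sqrt\beta\le1-\beta$ gives $\sum_k\alpha_k\le2(1+(1-\beta)T)\sqrt{W\operatorname{Tr}P}$. Finally, $1+(1-\beta)T\le2T/W$. ∎

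**Proof of Theorem 1.** Let $u_k=w_k-z(w_k)$. Define $y_k=r_k/\bar r(w_k)$, with $y_k=1$ if $w_k\in S$.

By (1), (i) and (ii), we have $r_i(w_k)\le\|u_k\|_P\le\sqrt\chi\,\bar r(w_k)$ for every $i$. In particular $\chi\ge1$, except in the trivial case $f\equiv0$. So $y_k\in[0,\sqrt\chi]$, and its conditional mean is one. Lemma 1 gives $\sum_ky_k\ge T/2$ with the stated probability.

We work on this event. We may assume that no iterate lies in $S$, because the method stops there.

By Lemma 2, (ii), (iii) and $\delta\le W\chi\mu$,
$$\operatorname{dist}^2_{A_k}(w_k,S)\le\|u_k\|\,\|A_ku_k\|\le\|u_k\|\sqrt{\delta\|u_k\|^2+W\|u_k\|_P^2}\le\bar r(w_k)^2\sqrt{2W\chi/\mu}.$$
Together with (4), this shows that step $k$ multiplies the squared $A_k$-distance by at most $1-t_k$, where
$$t_k=\frac{y_k^2}{\alpha_k}\sqrt{\frac\mu{2W\chi}} .$$
Cauchy–Schwarz and Lemma 2 give
$$\sum_kt_k\ge\frac{(\sum_ky_k)^2}{\sum_k\alpha_k}\sqrt{\frac\mu{2W\chi}}\ge\frac{T}{16\sqrt2\sqrt{\kappa\chi}}\ge\frac T{24\sqrt{\kappa\chi}} .$$

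For AdaGrad and AMSGrad, apply Proposition 1 with $B_k=A_k$. Lemma 2 bounds the ratio of determinants by $(1+W\operatorname{Tr}(P)/\delta)^{d/2}$.

For RMSProp, take $B_k=\beta^{-k/2}A_k$. This sequence is non-decreasing because $A_k^2\succeq\beta A_{k-1}^2$, and rescaling does not change $t_k$. The ratio of determinants gains a factor $\beta^{-dT/2}\le\exp(T/(48\sqrt{\kappa\chi}))$. ∎

**Comparison with $\kappa_0$.** Let $L=\sup\|h_i(w)\|^2$ and $P'=2(P^{-1}+I/L)^{-1}$. Then $P'$ satisfies (i), $P'\preceq2P$ and $P'\preceq2LI$. So Assumption 1 holds for $P'$ with $\chi'=2\chi$ and $\kappa'\le2d\kappa_0$.

**Proof of Corollary 1.** Taking $v=w-H^{-1}\nabla f_i(w)$ and using $f_i(v)\ge0$ gives $\|\nabla f_i(w)\|^2_{H^{-1}}\le2f_i(w)$. So (i) holds with $P=2H$. Since $\bar r^2\ge f/\nu$, conditions (ii) and (iii) hold with $\chi=4\nu\chi_0$ and $\mu=\mu_0/(2\nu)$. The choice $\nu=n$ is valid because $(\sum_i\sqrt{f_i})^2\ge\sum_if_i$. ∎

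**Proof of Corollary 2.** The probability estimate in Theorem 1 uses only (i) and (ii). Condition (iii) is used only at $w_1,\dots,w_T$. If $\bar r(w_k)>\varepsilon$ at all these points, then (iii) holds there with $\mu=\varepsilon^2/D^2$. The theorem then gives $\operatorname{dist}^2(w_{T+1},S)\le\varepsilon^2/\operatorname{Tr}P$. By (1) and (i), $\bar r(w)\le\sqrt{\operatorname{Tr}P}\,\operatorname{dist}(w,S)$, so $\bar r(w_{T+1})\le\varepsilon$. ∎

## C Proof of the lower bound

The function has two parts. A chain of linear pieces multiplies the error geometrically, because AdaGrad takes a full-size step in a new coordinate however small its gradient is. The chain then passes the error to a narrow wedge, where it decays slowly.

**Construction.** Set
$$m=d-3,\qquad\gamma=d^{-1/2},\qquad b=(\kappa-2\chi)^{-1/2},\qquad\sigma^2=\chi b^2/2,\qquad a=\sqrt{\sigma^2-b^2}.$$
Then $b\le1/d$, $a\ge b$, $\chi=2\sigma^2/b^2$ and $\kappa=(1+4\sigma^2)/b^2$.

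Let $\xi=\xi_0b$, where $\xi_0$ is a sufficiently small absolute constant, and let $c_0=\xi_0^8$. Then $\delta\le\gamma^2\xi^8$. All constants hidden in $O(\cdot)$ below are absolute.

Write $w=(u,y)\in\mathbb R^m\times\mathbb R^3$. The chain vectors are
$$x_i=\gamma\,(e_i+\xi e_{i-1}-\xi^2e_{i+1}-\xi^3e_{i+2}),\qquad i=1,\dots,m,$$
where terms with an index outside $\{1,\dots,m\}$ are dropped. The vector $x_{m-1}$ also has the $y$-component $-\gamma\xi^2(0,1,1)$.

The wedge vectors are supported on $y$:
$$g^\pm=(\pm1,\ b\pm a,\ b\mp a),\qquad s=\tfrac12(g^++g^-)=(0,b,b).$$

Let $f(w)$ be the maximum of $0$, all $\langle x_i,w\rangle$, and $\langle g^\pm,w\rangle$. The subgradient used is the gradient of a maximal piece. Start at $u=2e_1+e_2$ and $y=0$. Since $0\in S$, we have $\operatorname{dist}(w_1,S)\le\sqrt5$.

**Assumption 1.** Take
$$P=\operatorname{diag}(4\gamma^2I_m,\,2,\,4\sigma^2,\,4\sigma^2),\qquad v=\Big(\tfrac2\gamma\mathbf 1_m,\ 0,\ \tfrac1{2b},\ \tfrac1{2b}\Big).$$
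Each $x_i$ and $g^\pm$ has $P^{-1}$-norm at most one, and inner product at least one with $v$. Hence (i) holds, and $z(w)=w-f(w)v$ lies in $S$. The two constants are
$$\|v\|_P^2=16m+\chi\le17\chi,\qquad\operatorname{Tr}(P)\|v\|^2\le(6+8\sigma^2)\Big(4d^2+\frac1{2b^2}\Big)\le27\kappa .$$

**The chain.** Write $\varphi_j=\langle x_j,w\rangle/\gamma$. We show by induction that step $i\le m$ uses $x_i$, and that just before it,
$$\rho_i:=\varphi_i>0,\qquad0.4\rho_i\le\varphi_{i+1}\le0.8\rho_i,\qquad0\le\varphi_{i+2}\le2\xi\rho_i, \tag{5}$$
with $\varphi_j=0$ for $j>i+2$ and $\varphi_j\le0$ for $j<i$. Conditions with an index above $m$ are void. Initially $(\varphi_1,\varphi_2,\varphi_3)=(2-\xi^2,\,1+2\xi,\,\xi)$, so the claim holds for $i=1$.

Suppose that steps $1,\dots,i$ use $x_1,\dots,x_i$. Up to factors $1+O(\xi)$:

- the entries of $A_i/\gamma$ at coordinates $i-1,i,i+1,i+2$ are $1,1,\xi^2,\xi^3$;
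- $\|x_i\|^2_{A_i^{-1}}$ equals $\gamma$;
- the step changes these four coordinates by $-\xi\rho_i,\ -\rho_i,\ \rho_i,\ \rho_i$.

For $i=m-1$, the step also sets $y=(0,U,U)$ with $U=\rho_{m-1}(1+O(\xi))$.

The Polyak step makes $\varphi_i$ exactly zero. The only other changes to the $\varphi_j$ are the following.

| $j$ | $i-3,\ i-2$ | $i-1$ | $i+1,\ i+2$ | $i+3$ |
|---|---|---|---|---|
| change in $\varphi_j$, divided by $\rho_i$ | $O(\xi^3)$ | $-\xi(1+O(\xi))$ | $1+O(\xi)$ | $\xi(1+O(\xi))$ |

Let $\theta=\varphi_{i+1}/\rho_i$ before the step. Then
$$\rho_{i+1}/\rho_i=1+\theta+O(\xi)\in[1.3,\,2].$$
The next value of $\theta$ is $1/(1+\theta)+O(\xi)\in[0.4,0.8]$, and $0\le\varphi_{i+3}\le2\xi\rho_{i+1}$. This proves (5) for $i+1$.

A piece $j$ that has been used is zero after step $j$. It drops to $-\xi\rho_{j+1}(1+O(\xi))$ at step $j+1$. Later chain steps change it by only $O(\xi^3)\rho_{j+1}$, so it stays below $-\xi\rho_{j+1}/2$.

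The wedge pieces vanish until step $m-1$ has been taken. They then equal $2bU<\gamma\rho_m$, since $2b\le\gamma$. So $x_{i+1}$ is the maximal piece whenever $i<m$, which completes the induction.

During this phase, $\operatorname{dist}(w_i,S)\ge\gamma\rho_i/\|x_i\|\ge1$. This proves the last claim of the theorem. Moreover $U\ge1.7\cdot1.3^{d-5}$.

**The wedge.** After step $m$, all chain pieces are non-positive, and both wedge pieces equal $2bU$. By symmetry, we may suppose that $g^+$ is used first.

The coordinatewise products of $g^+$ and $g^-$ are $-1,\ b^2-a^2,\ b^2-a^2$. Thus $\langle g^+,A^{-1}g^-\rangle<0$ for every diagonal $A\succ0$. A step on one wedge piece therefore sets it to zero and strictly increases the other. In particular, $b(y_2+y_3)=\langle s,w\rangle$ stays positive.

Among the chain pieces, only $\varphi_{m-1}$ depends on $y$. It remains below $-\xi\rho_m/2+2\xi^2U<0$. So the method alternates between $g^+$ and $g^-$ forever.

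The first wedge step increases $f$. The $k$-th one, for $k\ge2$, uses some $g\in\{g^+,g^-\}$. The other vector is $2s-g$, so this step multiplies $f$ by
$$1-2\langle g,A^{-1}s\rangle\big/\|g\|^2_{A^{-1}} . \tag{6}$$
At that step, the wedge entries $a_1,a_2,a_3$ of $A$ satisfy
$$a_1^2=\delta+k,\qquad a_{2,3}^2=\delta+\gamma^2\xi^4+k\sigma^2\pm2ab\,\mathbf 1[k\text{ odd}].$$
Since $2ab\le\sigma^2$ and $\delta+\gamma^2\xi^4\le\sigma^2$, we get $a_1^2\le2k$ and $k\sigma^2/2\le a_{2,3}^2\le2k\sigma^2$.

Next,
$$\langle g^\pm,A^{-1}s\rangle=\|s\|^2_{A^{-1}}\pm ab\,(1/a_2-1/a_3).$$
The last term vanishes for even $k$. It is negative for odd $k$, when $g=g^+$. The factor (6) is therefore at least
$$1-\frac{2\|s\|^2_{A^{-1}}}{\|g\|^2_{A^{-1}}}\ge1-\frac{8b^2}{\sigma(1+2\sigma)}\ge1-\frac{12}{\sqrt{\kappa\chi}},$$
where we used $\sqrt{\kappa\chi}=\sigma\sqrt{2+8\sigma^2}/b^2\le\sqrt2\,\sigma(1+2\sigma)/b^2$.

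Finally, $S\subseteq\{w:\langle s,w\rangle\le0\}$, and $\langle s,w\rangle\ge f(w)/2$ throughout this phase. For $T\ge m$,
$$\operatorname{dist}(w_{T+1},S)\ge\frac{f(w_{T+1})}{2\sqrt2\,b}\ge\frac U{\sqrt2}\Big(1-\frac{12}{\sqrt{\kappa\chi}}\Big)^T .$$
Since $U/\sqrt{10}\ge1.3^d/8$, Theorem 2 follows. ∎

**SGD on the wedge.** The wedge alone, on $\mathbb R^3$, satisfies Assumption 1 with constants exactly $\kappa$ and $\chi$. Start where one piece is positive and the other is zero. With $A=I$, the factor (6) equals $1-4b^2/(1+2\sigma^2)\ge1-8/\kappa$ at every step.

## D Proofs for the line-search

**Lemma 3 (progress).** *If step $k$ samples example $i$, then for all $z\in S$,*
$$\|w_{k+1}-z\|^2_{A_k}\le\|w_k-z\|^2_{A_k}-\tfrac34\sqrt{v_{k,i}}\,\Delta_i(w_k)^2 .$$

*Proof.* Let $p=\langle x_i,w_k\rangle$, $\Delta=\Delta_i(w_k)$ and $q=\|x_i\|^2_{A_k^{-1}}$. The case $\Delta=0$ is trivial, and by symmetry we take $\Delta>0$. Write the step as
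$$w_{k+1}=w_k-\omega\Delta A_k^{-1}x_i/q,$$
so that the prediction moves to $p-\omega\Delta$.

Our condition on the loss gives $\ell_i'(p-t\Delta)\ge(1-t)\ell_i'(p)$ for $0\le t<1$. Integrating, for $0\le\omega\le1$,
$$\ell_i(p)-\ell_i(p-\omega\Delta)\ge(\omega-\omega^2/2)\,\ell_i'(p)\Delta .$$
With convexity, this gives $\frac12\ell_i'(p)\Delta\le\ell_i(p)\le\ell_i'(p)\Delta$.

The Armijo condition reads $\ell_i(p)-\ell_i(p-\omega\Delta)\ge c\,\omega\,\ell_i'(p)\Delta$. For $c=3/4$, it holds at $\omega=1/2$ and fails for $\omega>4/3$. The Polyak step has $\omega=\ell_i(p)/(c\,\ell_i'(p)\Delta)\in[1/2,4/3]$. For the two squared losses with $c=1/2$, both rules give $\omega=1$. In every case $\omega(2-\omega)\ge3/4$.

Since $\langle x_i,z\rangle\in Z_i$, we have $\langle x_i,w_k-z\rangle\ge\Delta$. Expanding the square shows that $\|w-z\|^2_{A_k}$ decreases by at least $\omega(2-\omega)\Delta^2/q$. Finally, $A_k^2\succeq\delta I+v_{k,i}x_ix_i^\top$ implies
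$$q\le(x_i^\top A_k^{-2}x_i)^{1/2}\le v_{k,i}^{-1/2}. \qquad ∎$$

**Lemma 4 (distance).** *If $\hat v_j\ge v_{k,j}$ for all $j$, then for every $w$,*
$$\operatorname{dist}^2_{A_k}(w,S)\le\lambda^{-1/2}\sum_j\sqrt{\hat v_j+\delta/\lambda}\ \Delta_j(w)^2 .$$

*Proof.* Let $V$ be the span of the $x_j$, which is invariant under $A_k$. By linear independence, some $u\in V$ satisfies $Xu=\Delta(w)$. Then $w-u\in S$.

Let $E=\operatorname{diag}(\hat v_j+\delta/\lambda)$, and view $Y=E^{1/2}X$ as an invertible map from $V$ to $\mathbb R^n$. On $V$ we have $I\preceq X^\top X/\lambda$, and hence $A_k^2\preceq Y^\top Y$. Also
$$YY^\top=E^{1/2}XX^\top E^{1/2}\succeq\lambda E .$$
By operator monotonicity and the singular value decomposition of $Y$, on $V$,
$$A_k\preceq(Y^\top Y)^{1/2}=Y^\top(YY^\top)^{-1/2}Y\preceq\lambda^{-1/2}Y^\top E^{-1/2}Y=\lambda^{-1/2}X^\top E^{1/2}X .$$
Evaluate both sides at $u$. ∎

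**Proof of Theorem 3.** At step $k$, let $\hat v_j$ be the weight that example $j$ would have if it were sampled. These numbers are determined before $i_k$ is drawn. They satisfy $\hat v_j\ge v_{k,j}$, with equality for $j=i_k$.

For $w_k\notin S$, write $\Delta_j=\Delta_j(w_k)$ and define
$$y_k=\frac{\sqrt{\hat v_{i_k}}\,\Delta_{i_k}^2}{\sum_j\sqrt{\hat v_j+\delta/\lambda}\,\Delta_j^2}\in[0,1].$$
By Lemmas 3 and 4, Proposition 1 applies with $B_k=A_k$ and $t_k=\frac34\sqrt\lambda\,y_k$.

If iteration $k$ is not damped, then
$$\sum_j\sqrt{\hat v_j}\,\Delta_j^2\ge\sqrt{\delta/\lambda}\sum_j\Delta_j^2 .$$
Indeed, either every $\hat v_j$ is at least $\delta/\lambda$, or an index maximizing $\Delta_j^2$ has $\sqrt{\hat v_j}\ge n\sqrt{\delta/\lambda}$. The denominator of $y_k$ is then at most $2\sum_j\sqrt{\hat v_j}\,\Delta_j^2$. So $y_k$ has conditional mean at least $1/(2n)$.

Define $\tilde y_k=1$ if iteration $k$ is damped or $w_k\in S$, and $\tilde y_k=y_k$ otherwise. Lemma 1 gives $\sum_k\tilde y_k\ge T/(4n)$ with probability at least $1-e^{-T/(16n)}$. On this event, either the method has stopped in $S$, or
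$$\sum_kt_k\ge\tfrac34\sqrt\lambda\Big(\frac T{4n}-N_T\Big)\ge\sqrt\lambda\Big(\frac T{6n}-N_T\Big).$$
The matrix $A_T^2$ has at most $n$ eigenvalues different from $\delta$, each at most $\delta+T\Gamma_T^2$. This gives the stated bound on the ratio of determinants. ∎

## E Proofs for the counterexamples

### E.1 Divergence without normalization

Take $n=d$ large and $\tau=d^{-2}$. Let
$$x_i=e_i-\tau\sum_{j\ne i}e_j,\qquad f_i(w)=\tfrac12\langle x_i,w\rangle^2 .$$
The matrix $X$ is symmetric, with eigenvalues $1+\tau$ and $1+\tau-1/d$. So the Hessian has condition number at most $2$.

Write $\rho_k=\langle x_{i_k},w_k\rangle$ and $R_k^2=\delta/\tau^2+\sum_{t\le k}\rho_t^2$. Start at $w_1=R_0\mathbf 1$. The entries of $A_k$ satisfy
$$a_{k,j}^2=\tau^2R_k^2+(1-\tau^2)\sum_{t\le k:\ i_t=j}\rho_t^2 .$$
Hence $\tau R_k\le a_{k,j}\le R_k$ and $a_{k,i_k}\ge|\rho_k|$.

With $i=i_k$ and $q=\|x_i\|^2_{A_k^{-1}}$, the step is $-\omega\rho_kA_k^{-1}x_i/q$. Here $\omega=2(1-c)$ for the line-search and $\omega=1/(2c)$ for the Polyak step, so $\omega\in[1/2,1]$. Also $1\le qa_{k,i}\le1+d\tau\le2$. If $\rho_k>0$, then coordinate $i$ decreases by at most $\rho_k$, and for $j\ne i$,
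$$\frac{\tau\rho_k^2}{4a_{k,j}}\le w_{k+1,j}-w_{k,j}\le\rho_k . \tag{7}$$

Let $m=O(\log d)$ be the least integer with $(577/576)^m\ge\tau^{-2}$. Let $\mathcal E_k$ be the event that each of the first $k$ indices differs from the (at most) $2m$ indices just before it. We claim that on $\mathcal E_k$:

1. $\rho_t\ge R_{t-1}/24$ for all $t\le k$, and hence $R_t^2\ge\frac{577}{576}R_{t-1}^2$;
2. $0\le w_{k+1,j}\le1200R_k$ for all $j$;
3. $w_{k+1,j}\ge R_k/12$ if $j$ is not among the last $2m$ indices.

The claims hold for $k=0$. Assume them up to $k-1$, and take $d\ge28800$. Then
$$w_{k,i_k}\ge\rho_k\ge\Big(\frac1{12}-\frac{1200}d\Big)R_{k-1}\ge\frac{R_{k-1}}{24}.$$
This proves claim 1 and keeps all coordinates non-negative. By (7), $w_{k+1,j}\le\sum_{t=0}^kR_t\le1200R_k$, which is claim 2.

For claim 3, consider a step $t$ with $j\ne i_t$ and $a_{t,j}^2\le2\tau^2R_t^2$. By (7), coordinate $j$ gains at least
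$$\frac{\rho_t^2}{4\sqrt2\,R_t}\ge\frac{R_t-R_{t-1}}6 .$$
If $j$ has never been sampled, this applies at every step, so $w_{k+1,j}\ge R_k/6$. Otherwise $j$ was last sampled at some $l\le k-2m$. For $k-m<t\le k$ we have $R_l\le\tau R_t$, so the estimate applies at these steps. Thus $w_{k+1,j}\ge(R_k-R_{k-m})/6\ge R_k/12$.

We have $\Pr(\mathcal E_k)\ge(1-2m/d)^k$. Choose $d$ so large that $(1-2m/d)\frac{577}{576}\ge1.001$. Then
$$\mathbb E\|w_{k+1}\|^2\ge1.001^kR_0^2/144 .$$
Strong convexity of $f$ gives the claim for the last iterate. On $\mathcal E_k$ all iterates are non-negative, so their average has norm at least $\|w_{k+1}\|/(k+1)$. Its expected loss therefore diverges too. ∎

### E.2 The line-search can learn nothing

This is the classical zigzag of steepest descent. At any multiple of $(\pm\gamma,1)$, the two gradient entries have equal magnitude. As long as all iterates have this form, every diagonal preconditioner of Section 2 is a multiple of $I$.

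On a quadratic, Armijo SLS with $c=1/2$ is an exact line-search. It maps $(\pm\gamma,1)$ to $\frac{1-\gamma}{1+\gamma}(\mp\gamma,1)$, so the form is preserved.

For the Polyak step, apply Corollary 1 with $H=\operatorname{diag}(1,\gamma)$, $\mu_0=\gamma$ and $\chi_0=\nu=1$. ∎

### E.3 Two additional examples remove the acceleration

Take $x_\pm=(\pm\cos\alpha,\sin\alpha)$ with the loss $p^2/2$. Then $S=\{0\}$ and $\lambda=2\sin^2\alpha$. Add the examples $e_1$ and $e_2$, each with the loss $(p-1)_+^2/2$. Start at $(M+1,M+1)$ with $M=\alpha^{-2}$, and let $T=\lfloor M/8\rfloor$.

With probability $1/64$, the first three samples are $e_1,e_2,x_+$. On this event, we compare AdaGrad with SGD that uses the same samples and the same line-search. The steps of SGD are Euclidean projections. After two steps both methods are at $(1,1)$, and $A_2^2=(\delta+M^2)I$.

After the third step, the SGD iterate has norm $\cos\alpha-\sin\alpha\le1$. The added examples are then inactive for SGD, and each later step multiplies the norm by $1$ or $\cos2\alpha$. From step two to step $T$, the norm therefore lies between $0.89(1-2\alpha^2T)\ge0.66$ and $\sqrt2$.

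As long as the AdaGrad iterates after step two have norm at most $2$, their residuals are at most $2$. Then $A_k^{-1}$ is a multiple of $I-F_k$, with $0\preceq F_k\preceq(2T/M^2)I$. For a unit vector $x$, this gives
$$\Big\|\frac{A_k^{-1}x}{x^\top A_k^{-1}x}-x\Big\|\le\frac{4T}{M^2}.$$
So each AdaGrad step differs from the Euclidean projection of the same point by at most $8T/M^2$.

Projections are non-expansive. By induction, the two runs stay within $8T^2/M^2\le1/8$ of each other. The AdaGrad iterates thus have norm between $1/2$ and $2$ from step two to step $T$. ∎
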